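# A Sharp Logarithmic Threshold for Exact Second Order Convergence of NEAR-DGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** NEAR-DGD minimizes a sum of smooth functions over a network by performing $t(k)$ consensus rounds before its $k$-th gradient step. For nonconvex costs and constant $t(k)$, Iakovidou and Wei proved almost sure convergence to second order stationary points of a Lyapunov function. We determine exactly which nondecreasing schedules give this guarantee for the original objective. Let $\beta$ be the second largest eigenvalue of the consensus matrix. The guarantee holds for all coercive $\mathcal C^2$ subanalytic costs with Lipschitz gradients if and only if $\liminf_k t(k)/\log_{1/\beta}k\ge1$. In particular, the consensus errors need not be summable. For every unbounded schedule below this threshold and every network, we construct a problem on which no trajectory converges. If the upper limit of the same ratio is also below one, all trajectories from an open set of initial points can accumulate at strict saddles.

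## I. Introduction

Let $n\ge2$ nodes of a connected undirected graph each hold a smooth, possibly nonconvex, cost $f_i$. Communicating only with their neighbors, they seek to solve
$$\min_{x\in\mathbb R^p} f(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

Distributed gradient descent [1] combines local gradient steps with weighted averaging. With a constant steplength it generally solves (1) only approximately, both to first order [2] and to second order [3]. Gradient tracking removes this error by maintaining and transmitting an additional variable [3]. NEAR-DGD [4] reduces it by averaging $t(k)$ times at iteration $k$. Increasing schedules make this method exact for strongly convex [4] and convex [5] problems.

The closest earlier work is that of Iakovidou and Wei [6], who treat nonconvex costs with $t(k)\equiv t$. They assume that a Lyapunov function $\mathcal L_t$ has the Kurdyka–Łojasiewicz (KL) property. For steplengths $\alpha<2/L$ they prove convergence to a critical point of $\mathcal L_t$, and for $\alpha<1/L$ they show that the limit is almost surely not a strict saddle of $\mathcal L_t$. The limit is stationary for $f$ up to an error $O(\beta^t)$. Their experiments suggest that increasing schedules reach exact second order stationary points of $f$. To our recollection, the dissertation [7] also treats $t(k)=k$ in the nonconvex setting. We have not verified its statements and claim no novelty for that schedule.

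Two general theories bear on increasing schedules. First, the network average follows a gradient method with errors $O(\beta^{t(k)})$. Sun, Jiang, Cheng and Zhu [8] prove convergence of such methods on coercive semialgebraic functions when the errors are $O(k^{-c})$ with $c>1$. They also observe that summability is necessary for arbitrary errors. Second, the saddle avoidance theorem of Lee et al. [9] has been extended to time-varying maps by Muşat and Boumal [10]. Their theorem concerns common fixed points of the maps, and a saddle of $f$ is generally not a fixed point of any NEAR-DGD update.

### A. Contributions

For a nondecreasing schedule, define
$$\tau=\liminf_{k\to\infty}\frac{t(k)\ln(1/\beta)}{\ln k},\qquad \bar\tau=\limsup_{k\to\infty}\frac{t(k)\ln(1/\beta)}{\ln k}.$$

1. If $\tau\ge1$, then from almost every initial point all nodes converge to a common second order stationary point of $f$ itself. This holds for all $\alpha<1/L$ and for all but countably many $\alpha<2/L$ (Theorem III.8). For a fixed problem, steplength and bounded set of initial points, some $\tau<1$ already suffices (Theorem III.5).
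2. If $\tau<1$, exact convergence fails from every initial point on a semialgebraic problem with $p=3$. Hence $\tau\ge1$ is necessary and sufficient (Corollary IV.6).
3. If the schedule is unbounded and $\bar\tau<1$, there is a problem with $p=4$ on which an open set of initial points yields strict saddles as accumulation points (Theorem IV.5).

First order convergence for $\tau>1$ is essentially covered by the method of [8]. To go beyond summable errors, we apply a Łojasiewicz inequality twice: once to $f$, and once to the Lyapunov function magnified by $\beta^{-t}$. In place of the abstract KL hypothesis of [6], we assume subanalytic costs. This covers the analytic, semialgebraic and globally subanalytic classes named there.

### B. Notation

Bold lowercase letters denote stacked vectors $\mathbf v=[v_1',\dots,v_n']'$, and $\bar v=\frac1n\sum_i v_i$. The averaging projector is $\mathbf M=\frac1n1_n1_n'\otimes I_p$, and $\|\cdot\|$ is the Euclidean or spectral norm. A critical point $x$ of $f$ is *second order stationary* if $\nabla^2f(x)\succeq0$, and a *strict saddle* otherwise. The letters $C,c$ denote positive constants that are independent of $k$ and may change between lines.

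### C. Organization

Section II gives the assumptions and the method. Section III proves the positive results, Section IV constructs the counterexamples, and Section V concludes.

## II. The NEAR-DGD Method

Put $F(\mathbf x)=\sum_i f_i(x_i)$. The next three assumptions are those of [6] and hold throughout.

**Assumption II.1 (Consensus matrix).** The matrix $\mathbf W\in\mathbb R^{n\times n}$ is symmetric, doubly stochastic and positive definite. Its positive entries correspond exactly to the diagonal and the edges.

Its eigenvalues therefore satisfy $0<\lambda_1\le\dots\le\lambda_{n-1}=\beta<\lambda_n=1$.

**Assumption II.2 (Lipschitz gradient).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption II.3 (Coercivity).** $F(\mathbf x)\to\infty$ as $\|\mathbf x\|\to\infty$.

### A. Iterates and schedules

A *schedule* is a predetermined nondecreasing sequence of positive integers $t(k)$. With $\mathbf Z=\mathbf W\otimes I_p$, a steplength $\alpha\in(0,2/L)$ and an initial point $\mathbf y_0\in\mathbb R^{np}$, the iterates are
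$$\mathbf x_k=\mathbf Z^{t(k)}\mathbf y_k,\qquad \mathbf y_{k+1}=\mathbf x_k-\alpha\nabla F(\mathbf x_k).\tag{2}$$

Write $\varepsilon_k=\beta^{t(k)}$. A *stage* is a maximal interval of indices on which $t(k)$ is constant. From one stage to the next, $\varepsilon_k$ is multiplied by at most $\beta$. Since $\varepsilon_k$ is nonincreasing, for every $\delta>0$,
$$\tau>\tfrac1{1+\delta}\ \Longrightarrow\ \sum_k\varepsilon_k^{1+\delta}<\infty\ \Longrightarrow\ \tau\ge\tfrac1{1+\delta}.\tag{3}$$

## III. Convergence Analysis

We work with the Lyapunov function of [6],
$$\mathcal L_t(\mathbf y)=F(\mathbf Z^t\mathbf y)+\tfrac1{2\alpha}\,\mathbf y'(\mathbf Z^t-\mathbf Z^{2t})\mathbf y,$$
and abbreviate
$$\ell_k=\mathcal L_{t(k)}(\mathbf y_k),\qquad G_k=\|\nabla\mathcal L_{t(k)}(\mathbf y_k)\|,\qquad D_k=\|\mathbf y_{k+1}-\mathbf y_k\|.$$
The following assumption is imposed only where stated.

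**Assumption III.1 (Subanalytic costs).** Each $f_i$ has a subanalytic graph.

Below, *definable* refers to the structure $\mathbb R_{\rm an}^{\mathbb R}$. It contains the restrictions of continuous subanalytic functions to balls, and all real powers $s\mapsto s^a$ on $s>0$. Miller [11] proved that it is o-minimal. He also proved that near $0^+$ every definable function of one variable is either zero or asymptotic to a nonzero multiple of a power.

We use three standard properties of o-minimal structures [12]:

- A definable family of nonempty sets has a definable selection.
- A definable family of subsets of $\mathbb R$ has a uniformly bounded number of connected components.
- A definable family of functions of one variable is piecewise $\mathcal C^1$ and monotone, with a uniformly bounded number of pieces.

Let $\mathbf Z_s$ be obtained from $\mathbf Z$ by replacing each eigenvalue $\lambda$ with $s^{\ln\lambda/\ln\beta}$, so that $\mathbf Z_{\beta^t}=\mathbf Z^t$. Let $\mathcal L^s$ be the Lyapunov function with $\mathbf Z_s$ in place of $\mathbf Z^t$. Under Assumption III.1, the map $(s,\mathbf y)\mapsto\mathcal L^s(\mathbf y)$ is definable on $(0,1)\times B$ for every ball $B$.

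### A. Convergence to critical points

The first lemma extends the descent computation of [6] across changes of stage.

**Lemma III.2 (Descent and boundedness).** Let $Y\subset\mathbb R^{np}$ be bounded. There are a closed ball $B$ and a constant $C$ such that, for all schedules, all $\mathbf y_0\in Y$ and all $k$, we have $\mathbf x_k,\mathbf y_k\in B$ and
$$\ell_{k+1}\le\ell_k-\kappa G_k^2+C(\varepsilon_k-\varepsilon_{k+1}),\qquad \kappa:=\alpha(1-\alpha L/2),\tag{4}$$
$$\alpha G_k\le D_k,\qquad \tfrac13D_{k+1}\le\|\mathbf x_{k+1}-\mathbf x_k\|\le\alpha G_k+C(\varepsilon_k-\varepsilon_{k+1}),\tag{5}$$
$$\|\mathbf x_k-\mathbf M\mathbf x_k\|+|\ell_k-f(\bar x_k)|\le C\varepsilon_k,\qquad\|\nabla f(\bar x_k)\|\le C(G_k+\varepsilon_k).\tag{6}$$

*Proof.* Subtract a constant so that $\min F=0$. Then $\|\nabla F\|^2\le2LF$ and $0\le F(\mathbf Z^t\mathbf y)\le\mathcal L_t(\mathbf y)$.

Put $t=t(k)$, $\mathbf A=\mathbf Z^t$, $\mathbf A_+=\mathbf Z^{t(k+1)}$ and $\mathbf d=\mathbf y_{k+1}-\mathbf y_k$. Differentiation gives $\nabla\mathcal L_t(\mathbf y_k)=-\mathbf A\mathbf d/\alpha$. By Assumption II.2 and $\mathbf A\succeq\mathbf A^2$,
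$$\mathcal L_t(\mathbf y_{k+1})\le\ell_k-\tfrac1{2\alpha}\mathbf d'\mathbf A\mathbf d-\big(\tfrac1{2\alpha}-\tfrac L2\big)\|\mathbf A\mathbf d\|^2\le\ell_k-\kappa G_k^2.$$

Suppose that $t(k+1)>t$. Then $\|\mathbf A_+-\mathbf A\|\le\varepsilon_k\le(\varepsilon_k-\varepsilon_{k+1})/(1-\beta)$. Comparing eigenvalues shows that $(\mathbf A-\mathbf M)^2\preceq\frac\beta{1-\beta}(\mathbf A-\mathbf A^2)$, so $\|(I-\mathbf M)\mathbf x_k\|^2\le C\ell_k$. By (2), the vector $\tilde{\mathbf y}=(I-\mathbf M)\mathbf y_{k+1}$ also satisfies $\|\tilde{\mathbf y}\|^2\le C\ell_k$. Moreover, $\|\nabla F(\mathbf A\mathbf y_{k+1})\|^2\le2L\ell_k$. Therefore
$$\ell_{k+1}-\mathcal L_t(\mathbf y_{k+1})\le\varepsilon_k\|\nabla F(\mathbf A\mathbf y_{k+1})\|\|\tilde{\mathbf y}\|+\big(\tfrac L2+\tfrac1{2\alpha}\big)\varepsilon_k\|\tilde{\mathbf y}\|^2\le C\varepsilon_k\ell_k.$$

Whether or not the stage changes, we obtain
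$$\ell_{k+1}\le\big(1+C(\varepsilon_k-\varepsilon_{k+1})\big)\ell_k-\kappa G_k^2,$$
where $C$ depends only on $\alpha,L,\beta$. Thus $\ell_k\le e^C\ell_0$, and $\ell_0$ is bounded uniformly over $Y$ and over schedules. This proves (4). Coercivity bounds $\mathbf x_k$, and (2) then bounds $\mathbf y_k$.

For (5), use $\|\mathbf A\|\le1$, the identity $\mathbf x_{k+1}-\mathbf x_k=\mathbf A\mathbf d+(\mathbf A_+-\mathbf A)\mathbf y_{k+1}$, and the fact that $I-\alpha\nabla F$ is $3$-Lipschitz. For (6), use $\|\mathbf A-\mathbf M\|=\varepsilon_k$, $\|\mathbf A-\mathbf A^2\|\le\varepsilon_k$ and $\mathbf M\nabla\mathcal L_t(\mathbf y_k)=\mathbf M\nabla F(\mathbf x_k)$. ∎

These estimates identify the accumulation points, however slowly the schedule grows.

**Theorem III.3 (Subsequence convergence).** Let the schedule be unbounded. Then $D_k\to0$, and every accumulation point of $\{\mathbf x_k\}$ has the form $1_n\otimes x$ with $\nabla f(x)=0$. Both $\ell_k$ and $f(\bar x_k)$ converge to the same critical value $f^\star$. If the critical points of $f$ are isolated, then $\{\mathbf x_k\}$ converges.

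*Proof.* By (4), the bounded sequence $\ell_k+C\varepsilon_k$ is nonincreasing and $\sum_kG_k^2<\infty$. All claims but the last now follow from (5) and (6). The last holds because a bounded sequence with vanishing increments has a connected set of accumulation points. ∎

To handle nonisolated critical points, we need a Łojasiewicz inequality that is uniform in a parameter. The integral bound (7) below is the talweg argument of Kurdyka [13] and D'Acunto and Kurdyka [14].

**Lemma III.4 (Definable families).** Let $H_s$, $0<s<1$, be $\mathcal C^1$ functions on a Euclidean space. Suppose that $(s,y)\mapsto H_s(y)$ is definable on $(0,1)\times B'$ for every ball $B'$. Fix a closed ball $B$.

(a) There is $C$ such that, for all $s$ and all $g>0$, the set $\{H_s(y):y\in B,\ \|\nabla H_s(y)\|\le g\}$ is a union of at most $C$ intervals of total length at most $Cg$.

(b) For every compact $J\subset\mathbb R$ there are $\theta\in[1/2,1)$ and $\nu>0$ with the following property. Each $v^\star\in J$ admits $\eta\in(0,1)$ such that, for all $s$ and all $y\in B$,
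$$|H_s(y)-v^\star|<\eta\ \Longrightarrow\ |H_s(y)-v^\star|\le\max\{\|\nabla H_s(y)\|^{1/\theta},\,s^\nu\}.$$

*Proof.* Let $\mu(s,v)=\min\{\|\nabla H_s(y)\|:y\in B,\ H_s(y)=v\}$, with $\min\emptyset=\infty$. Select a minimizer $y(s,v)$ definably.

The set $H_s(B)$ splits into a uniformly bounded number of points and intervals, on each of which $y(s,\cdot)$ is $\mathcal C^1$ with monotone coordinates. These arcs lie in $B$, so their total length is bounded uniformly in $s$. Differentiating $H_s(y(s,v))=v$ gives $1\le\mu(s,v)\|\partial_vy(s,v)\|$. Hence
$$\int_{\mathbb R}\frac{dv}{\mu(s,v)}\le C\qquad\text{for all }s.\tag{7}$$
The set in (a) is $\{v:\mu(s,v)\le g\}$. It has measure at most $Cg$ by (7), and boundedly many components by definability.

For (b), first fix $v^\star$ and translate it to $0$. Since $H_s$ may be replaced by $-H_s$, it suffices to treat positive values $v$. Put $\hat\mu=\min\{\mu,1\}$. The limit $\mu_0(v)=\lim_{s\downarrow0}\hat\mu(s,v)$ exists and is definable. Fatou's lemma and (7) give $\int_0^1dv/\mu_0(v)<\infty$. Thus $\mu_0(v)\sim cv^a$ with $a<1$. For some $\theta\in[1/2,1)$ we therefore have $\mu_0(v)>v^\theta$ for all small $v>0$.

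For such $v$, the definable function
$$s_0(v)=\sup\{s'\in(0,1):\hat\mu(s,v)>v^\theta\text{ for all }s<s'\}$$
is positive. Hence $s_0(v)\ge v^{1/\nu}$ near $0$, for some $\nu>0$. Let $H_s(y)=v$ be small. If $s<s_0(v)$, then $\|\nabla H_s(y)\|>v^\theta$. Otherwise $v\le s^\nu$.

This proves the implication at $v^\star$. The same exponents work at every $v'$ with $0<|v'-v^\star|<\eta$, because $|v-v'|\le|v-v^\star|<\eta$ when $v$ is close to $v'$. The implication also survives increasing $\theta$ and decreasing $\nu$. A finite cover of $J$ completes the proof. ∎

We now prove convergence of the whole sequence. As is usual in KL arguments [15], we telescope using the concavity inequality
$$(1-\theta)(R-R')R^{-\theta}\le R^{1-\theta}-(R')^{1-\theta},\qquad R>0,\ R\ge R'\ge0.\tag{8}$$

**Theorem III.5 (Global convergence).** Let Assumption III.1 hold, and fix $\alpha<2/L$ and a bounded set $Y$. There is $\delta>0$ such that, for every $\mathbf y_0\in Y$ and every schedule with $\sum_k\beta^{(1+\delta)t(k)}<\infty$,
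$$\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|<\infty,\qquad \mathbf x_k\to1_n\otimes x^\star,\qquad\nabla f(x^\star)=0.$$
In particular, if $\tau\ge1$, these conclusions hold for every $\alpha<2/L$ and every initial point.

*Proof.* Consider any unbounded schedule, and let $B$ be the ball from Lemma III.2.

Apply Lemma III.4(b) to the constant family $H_s=f$, on a ball containing the averages of all points of $B$, and let $s\to0$. It follows that $f$ has finitely many critical values on that ball. We may therefore treat each possible value of $f^\star$ separately and take the smallest resulting $\delta$. Together with (5) and (6), the same inequality gives $\theta_0\in[1/2,1)$ with
$$|f(\bar x_k)-f^\star|\le C(D_k+\varepsilon_k)^{1/\theta_0}\tag{9}$$
for large $k$. Discard finitely many indices so that (9) holds and $D_k\le1$.

Fix $\theta\in(\theta_0,1)$ and define the set of short steps
$$\mathcal I=\{k:D_k\le\varepsilon_k^\theta\}.$$

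*Step 1: the steps outside $\mathcal I$ are summable.* Put $T_k=\sum_{l\ge k}D_l^2$. By (5), $D_{l+1}^2\le C(G_l^2+\varepsilon_l-\varepsilon_{l+1})$. Summing (4) over $l\ge k$ and using (6), we get
$$T_{k+1}\le C\big(|f(\bar x_k)-f^\star|+\varepsilon_k\big).$$
Since $T_k=D_k^2+T_{k+1}$, inequality (9) yields
$$T_k\le C(D_k^{1/\theta}+\varepsilon_k).\tag{10}$$
For $k\notin\mathcal I$ we thus have $T_k^\theta\le CD_k$, and (8) gives
$$D_k=\frac{T_k-T_{k+1}}{D_k}\le C\big(T_k^{1-\theta}-T_{k+1}^{1-\theta}\big).\tag{11}$$
Consequently $\sum_{k\notin\mathcal I}G_k<\infty$. If $\mathcal I$ is finite, then (5) and Theorem III.3 finish the proof.

Suppose that $\mathcal I$ is infinite, and denote by $k^+$ the successor of $k$ in $\mathcal I$. For $k\in\mathcal I$, (10) gives $T_k\le C\varepsilon_k$. Summing (11) over the indices between $k$ and $k^+$ gives
$$\|\mathbf y_{k^+}-\mathbf y_k\|\le\varepsilon_k^\theta+CT_k^{1-\theta}\le C\varepsilon_k^{1-\theta}.\tag{12}$$

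*Step 2: a magnified energy decreases along $\mathcal I$.* Let $\boldsymbol\Pi$ be the orthogonal projector onto the $\beta$-eigenspace of $\mathbf Z$. For some $\sigma\in(0,1]$ depending only on $\mathbf W$,
$$\mathbf Z_s=\mathbf M+s\boldsymbol\Pi+O(s^{1+\sigma}).$$
Assumption II.2 then gives, uniformly on $B$,
$$\mathcal L^s(\mathbf y)=f(\bar y)+s\,\Gamma(\mathbf y)+O(s^{1+\sigma}),\qquad \Gamma(\mathbf y):=\langle\nabla F(\mathbf M\mathbf y),\boldsymbol\Pi\mathbf y\rangle+\tfrac1{2\alpha}\|\boldsymbol\Pi\mathbf y\|^2.$$
The function $\Gamma$ is Lipschitz on $B$. Define
$$E_k=\frac{\ell_k-f^\star}{\varepsilon_k},\qquad\gamma=\min\Big\{\sigma,\ \frac\theta{\theta_0}-1,\ 1-\theta,\ 2\theta-1\Big\}>0.$$
For $k\in\mathcal I$, (9) gives $|f(\bar x_k)-f^\star|\le C\varepsilon_k^{\theta/\theta_0}$. As $\bar x_k=\bar y_k$, it follows that
$$E_k=\Gamma(\mathbf y_k)+O(\varepsilon_k^\gamma),\qquad k\in\mathcal I.\tag{13}$$

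If $k$ and $k^+$ lie in the same stage, (4) gives $E_{k^+}\le E_k-\kappa G_k^2/\varepsilon_k$. If they do not, (12) and (13) give $E_{k^+}\le E_k+C\varepsilon_k^\gamma$. In that case we also have
$$G_k^2/\varepsilon_k\le C\varepsilon_k^{2\theta-1}\le C\varepsilon_k^\gamma,\qquad\varepsilon_k^\gamma-\varepsilon_{k^+}^\gamma\ge(1-\beta^\gamma)\varepsilon_k^\gamma.$$
For a large enough constant $C_1$, the sequence $S_k=E_k+C_1\varepsilon_k^\gamma$ therefore satisfies
$$S_k-S_{k^+}\ge\kappa G_k^2/\varepsilon_k\qquad\text{for all }k\in\mathcal I.\tag{14}$$
By (13) and (14), both $S_k$ and $E_k$ converge along $\mathcal I$ to some $E^\star\in\Gamma(B)$.

*Step 3: the gradients along $\mathcal I$ are summable.* Apply Lemma III.4(b) to $H_s=(\mathcal L^s-f^\star)/s$ and $J=\Gamma(B)$. It provides exponents $\theta_1$ and $\nu$, and we may take $\nu\le\gamma$. Set $\delta=\nu\theta_1$. This number depends on neither the schedule nor $\mathbf y_0\in Y$.

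For large $k\in\mathcal I$,
$$0\le R_k:=S_k-E^\star\le(G_k/\varepsilon_k)^{1/\theta_1}+C\varepsilon_k^\nu.$$
If $G_k\ge\varepsilon_k^{1+\delta}$, then $\varepsilon_k^\nu\le(G_k/\varepsilon_k)^{1/\theta_1}$, so $R_k^{\theta_1}\le CG_k/\varepsilon_k$. Then (14) gives $R_k>0$ and $G_k\le C(R_k-R_{k^+})R_k^{-\theta_1}$. By (8), every large $k\in\mathcal I$ satisfies
$$G_k\le\varepsilon_k^{1+\delta}+C\big(R_k^{1-\theta_1}-R_{k^+}^{1-\theta_1}\big).$$
If $\sum_k\varepsilon_k^{1+\delta}<\infty$, this and Step 1 give $\sum_kG_k<\infty$. Finite length follows from (5), and Theorem III.3 identifies the limit. The last assertion follows from (3). ∎

### B. Second order guarantees

**Assumption III.6 (Differentiability).** Each $f_i$ is $\mathcal C^2$.

Let $\mathcal A$ be the set of $\alpha\in(0,2/L)$ for which $1/\alpha$ is an eigenvalue of $\nabla^2F(\mathbf x)$ on a set of positive Lebesgue measure. Clearly $\mathcal A\subset[1/L,2/L)$. The set $\mathcal A$ is countable, because each ordered eigenvalue of the Hessian has at most countably many level sets of positive measure. If $F$ is analytic, then $\det(I-\alpha\nabla^2F)\equiv0$ for $\alpha\in\mathcal A$, so $|\mathcal A|\le np$.

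The next proof uses the classical invariant cone argument and the globalization of [9], [10]. We apply the cone argument to differences of trajectories, so the saddle need not be a fixed point.

**Theorem III.7 (Avoidance of strict saddles).** Let Assumption III.6 hold, let $\alpha\notin\mathcal A$, and let the schedule be unbounded. The initial points for which $\mathbf x_k\to1_n\otimes x^\star$ for some strict saddle $x^\star$ of $f$ form a null set.

*Proof.* Write $\mathbf x_{k+1}=\Phi_k(\mathbf x_k)$, where $\Phi_k=\mathbf Z^{t(k+1)}\circ(I-\alpha\nabla F)$. Fix a strict saddle $x^\star$ and put $\mathbf J=\mathbf M(I-\alpha\nabla^2F(1_n\otimes x^\star))$. If $\nabla^2f(x^\star)v=\lambda v$ with $\lambda<0$, then $1_n\otimes v$ is an eigenvector of $\mathbf J$ with eigenvalue $1-\alpha\lambda/n>1$.

Split $\mathbb R^{np}=X^u\oplus X^{cs}$ into the invariant subspaces of $\mathbf J$ for eigenvalues of modulus greater than $1$ and at most $1$. Choose norms on them and numbers $1<a<b$ such that $|\mathbf J\mathbf v|\ge b|\mathbf v|$ on $X^u$ and $|\mathbf J\mathbf v|\le a|\mathbf v|$ on $X^{cs}$. Equip $\mathbb R^{np}$ with the maximum of these two norms, and put $\eta=(b-a)/2$. Since $\mathbf Z^{t(k)}\to\mathbf M$, there are an open ball $\mathcal U\ni1_n\otimes x^\star$ and an index $K_0$ such that $\Phi_k-\mathbf J$ is $\eta$-Lipschitz on $\mathcal U$ for $k\ge K_0$.

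For $K\ge K_0$, let $\mathcal N_K$ be the Borel set of points whose orbit from time $K$ stays in $\mathcal U$. Let $\mathbf d_k$ be the difference of two such orbits. If $|\mathbf d_k^u|\ge|\mathbf d_k^{cs}|$, then
$$|\mathbf d^u_{k+1}|\ge(b-\eta)|\mathbf d_k^u|=(a+\eta)|\mathbf d_k^u|\ge|\mathbf d_{k+1}^{cs}|.$$
A nonzero initial difference in $X^u$ would thus grow geometrically, which is impossible inside $\mathcal U$. So $\mathcal N_K$ meets each translate of $X^u\neq\{0\}$ at most once. By Fubini's theorem it is null.

Since $\alpha\notin\mathcal A$ and $\mathbf Z$ is invertible, each $\Phi_k$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $\Phi_k$ are therefore null, and so is $\{\mathbf y_0:\mathbf x_K\in\mathcal N_K\}$. Countably many of the balls $\mathcal U$ cover all points $1_n\otimes x^\star$ with $x^\star$ a strict saddle. A trajectory converging to such a point eventually stays in one of these balls. A countable union over the balls and over $K$ completes the proof. ∎

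Combining the preceding results gives the exact counterpart of the main theorem of [6].

**Theorem III.8 (Convergence to second order stationary points).** Let Assumptions III.1 and III.6 hold, let $\alpha\in(0,2/L)\setminus\mathcal A$, and suppose that $\tau\ge1$. For almost every $\mathbf y_0$, the sequence $\{\mathbf x_k\}$ has finite length and there is $x^\star$ with
$$x_{i,k}\to x^\star\quad(1\le i\le n),\qquad\nabla f(x^\star)=0,\qquad\nabla^2f(x^\star)\succeq0.$$
If the critical points of $f$ are isolated, the displayed conclusion holds for every unbounded schedule and without Assumption III.1.

*Proof.* Convergence to a common critical point follows from Theorem III.5, or from Theorem III.3 in the isolated case. Theorem III.7 excludes strict saddles for almost every $\mathbf y_0$. ∎

For example, $t(k)=\lceil\log_{1/\beta}(k+2)\rceil$ has $\tau=1$, although $\sum_k\beta^{t(k)}=\infty$. Over $K$ iterations it uses about $K\log_{1/\beta}K$ consensus rounds, compared with about $K^2/2$ for a linear schedule.

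## IV. Counterexamples Below the Threshold

We construct a landscape whose scale $r$ is set by the current consensus error. One coordinate, $w$, tracks $r$ quickly. Two slower coordinates, $z$ and $q$, descend a potential $V(z/w,q)$ whose only equilibrium is $(1,0)$. When $t(k)$ increases, $w$ shrinks before $z$ can react, and $z/w$ is carried over a barrier. To return to the equilibrium, $q$ must make a detour whose size is independent of $r$.

### A. Construction

Fix any $\mathbf W$ satisfying Assumption II.1 and an even integer $m\ge6$. Put
$$N=m+2,\qquad d=m+4,\qquad\Lambda=\beta^{-1/(m-1)}>1.$$
Choose $\omega\in(0,1/6]$ with $a_2:=1+3\omega<\Lambda$, and choose $a_1\in(a_2/\Lambda,1)$. Define
$$Q(\rho)=\frac{(\rho-1)(\rho-1-4\omega)}{8\omega^2},\qquad V(\rho,q)=(\rho-1)^N+(q-Q(\rho))^2.$$
Subscripts on $V$, and on $U$ below, denote partial derivatives.

**Lemma IV.1 (Equilibrium and barriers).**

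(a) Suppose that $V_\rho(\rho,q)=0$. If $V_q(\rho,q)=0$, or if $|q|=1$ and $qV_q(\rho,q)<0$, then $(\rho,q)=(1,0)$.

(b) $V_\rho(a_1,0)<0$ and $V_\rho(a_2,0)<0$.

*Proof.* We have $V_q=2(q-Q)$ and $V_\rho=N(\rho-1)^{N-1}+2(Q-q)Q'$. If $V_q=V_\rho=0$, then $\rho=1$ and $q=0$. The case $q=-1$, $V_q>0$ cannot occur, since $Q\ge-1/2$. If $q=1$ and $V_q<0$, then $Q>1$, so $\rho\notin[1,1+4\omega]$. Both terms of $V_\rho$ then have the same strict sign, so $V_\rho\neq0$. This proves (a).

At $(a_1,0)$ both terms of $V_\rho$ are negative. Finally, $V_\rho(a_2,0)=N(3\omega)^{N-1}-\frac3{16\omega}\le1-\frac98<0$. ∎

By continuity, we can fix $\eta,q_0\in(0,1/2)$ and $c_0>0$ such that, with $\zeta=(1+\eta)^2/(1-\eta)$,
$$(1+\eta)a_1<1,\qquad\zeta a_2\le2,\qquad\Lambda(a_1-\eta)>(1+\eta)a_2,\tag{15}$$
$$V_\rho(\rho,q)\le-c_0\qquad\text{for }|q|\le q_0,\ \rho\in[a,\zeta a],\ a\in\{a_1,a_2\}.\tag{16}$$

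Write $u=(w,z,q)$. The function $U(u)=w^NV(z/w,q)$ extends to a nonnegative polynomial of degree $d$. It is homogeneous of degree $N$ in $(w,z)$, and $U(0,z,q)=z^N$. With $\psi(s)=\max\{|s|-1,0\}^d$, set
$$P(u)=\frac{w^m}m+U(u)+\psi(w)+\psi(z)+\psi(q),\qquad\varphi=(1+P)^{1/d}.$$
Euler's identity gives $w\,\partial_wP+z\,\partial_zP\ge w^m+NU$, which is positive unless $w=z=0$. Thus $P$ and $\varphi$ both have the critical set
$$\Sigma=\{(0,0,q):|q|\le1\}.$$

Let $e\in\mathbb R^n$ satisfy $\mathbf We=\beta e$ and $\sum_ie_i^2=n$. Then $\sum_ie_i=0$. Put
$$h(w)=\frac{w+w^2}{1+w^2},\qquad\chi(q)=\frac{q_0^2-2q^2}{1+q^2},$$
so that $h'(0)=1$ and $h''(0)=2$. The two problems have local costs
$$f_i(u)=\varphi(u)+e_ih(w),\tag{P3}$$
$$f_i(u,\xi)=\varphi(u)+e_ih(w)+\chi(q)\frac{\xi^2}{1+\xi^2}+\sqrt{1+\xi^4}.\tag{P4}$$

These costs are semialgebraic and $\mathcal C^3$. We have $1+P\ge c(1+\|u\|)^d$ and $\|\nabla^jP\|\le C(1+\|u\|)^{d-j}$ for $j=1,2$. Hence $\varphi$ is coercive and has a bounded Hessian. The rational terms and their derivatives are bounded, and $\sqrt{1+\xi^4}$ has a bounded second derivative. Both problems therefore satisfy all the assumptions of Sections II and III.

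### B. Failure of convergence

Fix $\alpha<2/L$, a bounded set $Y$ of initial points and an unbounded schedule. Let $u_k=(w_k,z_k,q_k)$ be the network average of the $u$-coordinates of $\mathbf x_k$. Let $\boldsymbol\xi_k\in\mathbb R^n$ collect the $\xi$-coordinates, with $\boldsymbol\xi_k=0$ for (P3). Define
$$v_k=\frac1n\sum_ie_iw_{i,k},\qquad\alpha_k=\frac\alpha d\big(1+P(u_k)\big)^{1/d-1},\qquad r_k=(2\alpha d\,\varepsilon_k)^{1/(m-1)}.$$
At each change of stage, $r_k$ is divided by at least $\Lambda$. Since $m\ge6$, we have $\varepsilon_k^2=O(r_k^{N+1})$ and $r_k^{N+1}=o(\varepsilon_k)$.

Call an index $k$ *admissible* if $\|\boldsymbol\xi_k\|\le\varepsilon_k$. Call it *quiet* if $t(k+1)=t(k)$ and $G_k\le r_k^{N+1}$.

Average (2) and expand the gradients about $\bar x_k$, using (6). The linear terms coming from $\varphi$ cancel. For admissible $k$, uniformly over $Y$, this gives
$$u_{k+1}=u_k-\alpha_k\nabla P(u_k)-\alpha h''(w_k)v_k\,(1,0,0)'+O(\varepsilon_k^2).\tag{17}$$
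Taking the $e$-weighted average of the $w$-coordinates instead gives
$$v_{k+1}=\varepsilon_{k+1}\Big(v_k-\frac\alpha n\sum_ie_i\,\partial_wf_i(x_{i,k})\Big)=-\alpha\varepsilon_{k+1}\big(h'(w_k)+O(\varepsilon_k)\big).\tag{18}$$

Write $\Delta w_k=w_{k+1}-w_k$, and likewise for $z$ and $q$. Along admissible indices for which $\operatorname{dist}(u_k,\Sigma)\to0$ and $v_k=-(1+o(1))\alpha\varepsilon_k$, we have $\alpha_k\to\alpha/d$, and (17) becomes
$$\begin{aligned}
\Delta w_k&=-\alpha_k\big(w_k^{m-1}+U_w(u_k)-(1+o(1))r_k^{m-1}\big),\\
\Delta z_k&=-\alpha_kU_z(u_k)+O(r_k^{N+1}),\\
\Delta q_k&=-\alpha_k\big(U_q(u_k)+\psi'(q_k)\big)+O(r_k^{N+1}).
\end{aligned}\tag{19}$$

The next two lemmas show that a long stage is spent mostly near the equilibrium.

**Lemma IV.2 (Most indices are quiet).** Uniformly over $Y$, a stage with $r_k=r$ contains at most $Cr^{-(N+1)}$ indices that are not quiet.

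*Proof.* Consider the indices of the stage with $g/2<G_k\le g$. By (4), their values $\ell_k$ are at least $\kappa g^2/4$ apart. By Lemma III.4(a) applied to $\mathcal L^s$, these values lie in at most $C$ intervals of total length at most $Cg$. There are thus at most $C(1+1/g)$ such indices. Since $G_k$ is uniformly bounded, the count is at most $C/g$. Sum over $g=2^jr^{N+1}$ for $j\ge1$, and add the last index of the stage. ∎

**Lemma IV.3 (Location at quiet indices).** As $k\to\infty$ through quiet admissible indices,
$$(w_k/r_k,\ z_k/r_k,\ q_k)\to(1,1,0)$$
uniformly over $\mathbf y_0\in Y$.

*Proof.* Take any sequence of such indices tending to infinity, possibly on different trajectories, and drop the subscript $k$. By (5), $\|\mathbf x_{k+1}-\mathbf x_k\|\le\alpha r^{N+1}$. So (17) gives $\nabla P(u)\to0$, and hence $\operatorname{dist}(u,\Sigma)\to0$. By (18), $v_k=v_{k+1}+O(r^{N+1})=-(1+o(1))\alpha\varepsilon_k$. Thus (19) applies and yields
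$$w^{m-1}+U_w=(1+o(1))r^{m-1},\qquad U_z=O(r^{N+1}),\qquad U_q+\psi'(q)=O(r^{N+1}).$$

Since $U_z(0,z,q)=Nz^{N-1}$, homogeneity provides $C_2$ such that $|U_z|\ge|z|^{N-1}$ whenever $|z|\ge C_2|w|$ and $|q|\le2$. If $|z|\ge C_2|w|$ held along a subsequence, the second relation would give $w,z=o(r)$, contradicting the first. So $z=O(|w|)$. Then $U_w=o(|w|^{m-1})$, and the first relation gives $w/r\to1$.

With $\rho=z/w$, the other two relations now give
$$V_\rho(\rho,q)\to0,\qquad V_q(\rho,q)+\psi'(q)/w^N\to0.$$
The derivative $\psi'$ vanishes on $[-1,1]$ and has the sign of $q$ elsewhere. Every accumulation point of the bounded sequence $(\rho,q)$ therefore satisfies the hypotheses of Lemma IV.1(a), and equals $(1,0)$. ∎

In the opposite direction, the trajectory cannot keep returning to the equilibrium while $q_k$ stays small.

**Lemma IV.4 (Forced detours).** If all indices of a trajectory are admissible and infinitely many are quiet, then $\limsup_k|q_k|\ge q_0$.

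*Proof.* Suppose that $|q_k|\le q_0$ for all large $k$. By Theorem III.3, $\operatorname{dist}(u_k,\Sigma)\to0$, so $w_k,z_k\to0$. By (18), $v_k=-(1+o(1))\alpha\varepsilon_k$. Hence (19) holds along the whole trajectory. All indices below are taken sufficiently large.

Put $s_k=\max\{w_k,(1+\eta)r_k\}$. For $a\in\{a_1,a_2\}$, consider the property
$$\mathcal P_a(k):\qquad w_k\ge(1-\eta)r_k\quad\text{and}\quad z_k\ge a\,s_k.$$
Under $\mathcal P_a(k)$ we have $r_k=O(w_k)$ and $w_k=O(z_k)$, so (19) gives
$$|\Delta w_k|+|\Delta z_k|=o(z_k).\tag{20}$$
The equations (19) also give
$$0<z_k\le2w_k,\ \ w_k\ge(1+\tfrac\eta2)r_k\quad\Longrightarrow\quad\Delta w_k\le-cw_k^{m-1},\ \ |\Delta z_k|\le Cw_k^{m+1}.\tag{21}$$

*Step 1: $\mathcal P_a(k)$ implies $\mathcal P_a(k+1)$.* We have $U_w=w^{N-1}(NV-\rho V_\rho)$ with $\rho=z/w$. As a polynomial in $\rho$, the second factor has leading term $-N\rho^{N-1}$. It is thus bounded above for $\rho\ge0$ and $|q|\le1$. Therefore
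$$\Delta w_k\ge\alpha_k\big((1-o(1))r_k^{m-1}-(1+o(1))w_k^{m-1}\big).$$
If $w_k\le(1-\eta/2)r_k$, the right side is positive. Otherwise $w_{k+1}\ge(1-o(1))w_k\ge(1-\eta)r_k$. In both cases $w_{k+1}\ge(1-\eta)r_{k+1}$.

For the second inequality, suppose first that $z_k\ge(1+\eta)as_k$. Since $s_{k+1}\le s_k+|\Delta w_k|$, (20) gives
$$z_{k+1}-as_{k+1}\ge\big(\tfrac\eta{1+\eta}-o(1)\big)z_k>0.$$
Suppose instead that $z_k<(1+\eta)as_k$. Then $z_k/w_k\in[a,\zeta a]$, so (16) gives
$$\Delta z_k\ge\alpha_kc_0w_k^{N-1}-O(r_k^{N+1})>0.$$
If $w_k\ge(1+\eta/2)r_k$, then $w_{k+1}\le w_k$ by (21). If not, then $|\Delta w_k|=o(r_k)$ and $w_{k+1}\le(1+\eta)r_k$. Either way $s_{k+1}\le s_k$, so $z_{k+1}\ge as_{k+1}$.

*Step 2: a change of stage produces $\mathcal P_{a_2}$.* By Lemma IV.3 and $(1+\eta)a_1<1$, property $\mathcal P_{a_1}$ holds at every late quiet index. By Step 1, it holds at all large indices.

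Let $l$ be the first index of a late stage, and put $r=r_{l-1}$. By (20),
$$z_l\ge(1-o(1))z_{l-1}\ge(1-o(1))a_1(1+\eta)r\ge a_1r.$$
Moreover, $r_k\le r/\Lambda$ for all $k\ge l$.

Assume that $z_k<a_2s_k$ for all $k\ge l$. Since $w_k\to0$, there is a first index $j\ge l$ with $w_j\le(1+\eta)r/\Lambda$. For $l\le k<j$ we have $s_k=w_k>(1+\eta)r_k$ and $z_k<a_2w_k$. Thus (21) gives $\Delta z_k\ge\eta\,\Delta w_k$. Summing over these indices, and using $w_j>0$ and $w_l\le z_l/a_1$, we obtain
$$z_j\ge z_l-\eta w_l\ge(a_1-\eta)r>a_2(1+\eta)r/\Lambda\ge a_2s_j,$$
where the strict inequality is (15). This contradicts the assumption. Hence $\mathcal P_{a_2}(k)$ holds for some $k\ge l$.

By Step 1, $z_k/r_k\ge a_2>1$ for all large $k$. This contradicts Lemma IV.3. ∎

It remains to choose $m$ according to the schedule.

**Theorem IV.5 (Failure below the threshold).** Fix any consensus matrix satisfying Assumption II.1 and any schedule.

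(a) If $\tau<1$, then for a suitable $m$, problem (P3) has the following property. For every $\alpha<2/L$ and every initial point, $\{\mathbf x_k\}$ does not converge to any point $1_n\otimes x$ with $\nabla f(x)=0$. If the schedule is unbounded, $\{\mathbf x_k\}$ does not converge at all.

(b) If the schedule is unbounded and $\bar\tau<1$, then for a suitable $m$, problem (P4) has the following property. For every $\alpha<2/L$ there is an open ball of initial points from each of which $\{\bar x_k\}$ has a strict saddle of $f$ as an accumulation point.

*Proof.* (a) Suppose first that $t(k)=t$ for all large $k$. Convergence to $1_n\otimes x$ with $x\in\Sigma$ would give $v_k\to0$. The first equality in (18) would then give $v_{k+1}\to-\alpha\beta^t\ne0$, a contradiction.

Now let the schedule be unbounded. By (3), $\sum_k\varepsilon_k^{1+2\delta}=\infty$ for some $\delta>0$. The values $\varepsilon$ of successive stages decrease geometrically, so infinitely many stages have length greater than $\varepsilon^{-(1+\delta)}$. Choose $m$ with
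$$\frac{N+1}{m-1}=\frac{m+3}{m-1}<1+\delta.$$
By Lemma IV.2, every trajectory has infinitely many quiet indices. All indices are admissible for (P3). Lemmas IV.3 and IV.4 give $\liminf_k|q_k|=0$ and $\limsup_k|q_k|\ge q_0$.

(b) Fix $\tau'\in(\bar\tau,1)$, so that $\varepsilon_k\ge k^{-\tau'}$ for large $k$. Choose $m$ with $\tau'(m+3)/(m-1)<1$, and let $Y$ be the unit ball. Sum the bound of Lemma IV.2 over the stages, using the geometric decrease of $r$. Uniformly over $Y$, the number of non-quiet indices below $k$ is $O(r_k^{-(N+1)})=o(k)$.

The gradient step multiplies $\xi_{i,k}$ by
$$1-2\alpha\chi(q_{i,k})+O(\xi_{i,k}^2).$$
The number $2\chi(0)$ is positive and is a diagonal entry of $\nabla^2f_i(0)$, so it is at most $L$. We can therefore fix $\vartheta\in(|1-2\alpha\chi(0)|,1)$. Consensus steps are nonexpansive. By Lemma IV.3 and (6), there is $K$, uniform over $Y$, such that
$$\|\boldsymbol\xi_{k+1}\|\le\vartheta\|\boldsymbol\xi_k\|\qquad\text{for all quiet admissible }k\ge K.$$
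At every index we have $\|\boldsymbol\xi_{k+1}\|\le3\|\boldsymbol\xi_k\|$, because $|\partial_\xi f_i|\le L|\xi|$.

Consequently there is a sequence $b_k=o(k)$, independent of $\mathbf y_0\in Y$, such that
$$\|\boldsymbol\xi_k\|\le\vartheta^k(3/\vartheta)^{b_k}\|\boldsymbol\xi_0\|$$
whenever all indices below $k$ are admissible. The constant $C_3=\sup_k\vartheta^k(3/\vartheta)^{b_k}/\varepsilon_k$ is finite. If $\|\mathbf y_0\|<\min\{1,1/C_3\}$, induction shows that every index is admissible.

For such an initial point, Lemma IV.4 and Theorem III.3 give a critical accumulation point $(0,0,q,0)$ with $|q|\ge q_0$. At this point $\partial_\xi^2f=2n\chi(q)<0$, so it is a strict saddle. ∎

Part (b) is consistent with Theorem III.7, since these trajectories do not converge. The two halves of the paper now combine into a characterization.

**Corollary IV.6 (Sharp threshold).** For every consensus matrix satisfying Assumption II.1 and every nondecreasing schedule, the following are equivalent.

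1. In every dimension, for all costs satisfying Assumptions II.2, II.3, III.1 and III.6, and for every $\alpha<1/L$, the local iterates converge from almost every $\mathbf y_0$ to a common second order stationary point of $f$.
2. $\displaystyle\liminf_{k\to\infty}\frac{t(k)}{\ln k}\ge\frac1{\ln(1/\beta)}$.

*Proof.* Statement 2 implies statement 1 by Theorem III.8. If statement 2 fails, so does statement 1, by Theorem IV.5(a). ∎

## V. Conclusion

Among nondecreasing schedules, $(1-o(1))\log_{1/\beta}k$ consensus rounds at iteration $k$ are necessary and sufficient for NEAR-DGD to converge almost surely to exact second order stationary points on the class of costs considered here. Slower unbounded schedules still drive the gradient and the disagreement to zero, and they suffice when critical points are isolated. In general, however, they can produce persistent oscillations and repeated returns to strict saddles.

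Two questions remain open. Our counterexamples are semialgebraic but not analytic, and we do not prove that the threshold is necessary for analytic costs alone. We also do not know whether accumulation at strict saddles can occur with positive probability for every unbounded schedule with $\tau<1\le\bar\tau$.
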